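# Optimal Small-Loss Bounds for Stable Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

London, Huang and Getoor (2016) proved that stable structured predictors generalize at rate $\tilde O(1/\sqrt{mn})$ from $m$ examples of size $n$, provided a dependency matrix has bounded norm. They conjectured that their bounds can be tightened when the training loss is small. We determine how far, for uniformly stable losses. For fixed complexity, stability and dependence, a new PAC-Bayes bound falls to $O(1/(m\sqrt n))$ at zero training loss. This rate cannot be improved, even when the norm of the dependency matrix is any constant above its value under independence. In particular, with one example, a perfect fit improves the worst-case guarantee by only a constant factor. The lower bound holds for every learning algorithm, with noiseless labels and a linear target that classifies each variable separately. For such targets we find the minimax risk, up to universal constants, as a function of $m$, $n$, the dimension and the dependence. Under a different assumption, approximate tensorization of entropy, we obtain the rate $\tilde O(1/(mn))$ for Markov networks of bounded degree and weight norm that have zero training ramp loss.

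**Keywords:** structured prediction, learning theory, PAC-Bayes, lower bounds, fast rates

## 1. Introduction

A single annotated image or network can contain millions of labels. London et al. (2016) explained when these labels are worth as much as independent observations. Suppose that changing one of the $n$ variables in an example changes the loss by at most $\beta/n$, and let $\mathbf\Gamma^{\boldsymbol\pi}$ be the dependency matrix of the data. Their bound on the generalization error has order $\sigma\sqrt\kappa$, where

$$\sigma\triangleq\frac{\beta\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty}{\sqrt n},\qquad \kappa\triangleq\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln(2/\delta)}{m}.\tag{1}$$

Here $\mathbb P$ and $\mathbb Q$ are a prior and a posterior on hypotheses, and $\delta$ is the failure probability. When $\beta$ and $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty$ are constants, this is the usual rate for $mn$ independent observations.

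For independent observations, much more is true when the training loss is small: a perfect fit replaces $1/\sqrt{mn}$ by $1/(mn)$. London et al. end their paper by conjecturing that an analysis of the squared generalization error would also give their bounds a gain at small loss. This raises a quantitative question. Does a perfectly fitted, weakly dependent example still count as $n$ observations?

We show that, in the worst case, it counts as about $\sqrt n$. The conjectured gain exists, and at zero loss it replaces $\sigma\sqrt\kappa$ by $\sigma\min\{\kappa,\sqrt\kappa\}$. This improves the rate in $m$ but not in $n$, and no further improvement is possible.

The lower bound uses a distinctive feature of London et al.'s definition: each row of the dependency matrix may order the unrevealed variables differently. We use this freedom to embed a random genealogy in an example. Most variables record who descends from whom, and about $\sqrt n$ others inherit a value through that genealogy. No single record has much influence, because most lines of descent die out. Nevertheless, with probability at least one half, all inherited values come from the same ancestor.

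### 1.1 Related Work

Bounds that decrease with the size of an example originate with London et al. (2013, 2014, 2016), who built on the concentration inequalities of Chazottes et al. (2007) and Kontorovich and Ramanan (2008). Boll and Schnörr (2023) gave a version based on Wasserstein matrices. The generalization error in these bounds does not shrink with the training loss. Cortes et al. (2016) and Mustafa et al. (2021) study rates in the number of examples, as do the minimax lower bounds of Bello et al. (2020).

Classical small-loss bounds (Seeger, 2002; Germain et al., 2009; Tolstikhin and Seldin, 2013) apply if each example is treated as one observation. At zero loss they give $O(\kappa)$, with no benefit from $n$. The best previous guarantee we know under London et al.'s assumptions is therefore $O(\min\{\kappa,\sigma\sqrt\kappa\})$. Ours, $O(\sigma\kappa)$, is smaller than both terms when $\sigma$ and $\kappa$ are small.

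Fast rates are known under other dependence conditions. Alquier and Wintenberger (2012) and Ziemann and Tu (2022) obtain them from an inequality of Samson (2000), which uses the *square roots* of the mixing coefficients in one fixed order. On the negative side, Adamczak (2008) showed that Bernstein's inequality for certain Markov chains must lose a logarithm. Kontorovich (2008) constructed processes with prescribed mixing matrices. Neither work addresses the learning rates considered here.

Our construction uses the Wright–Fisher model and the coalescence of its lineages (Kingman, 1982). Hierarchically arranged populations appear in Sawyer and Felsenstein (1983). Our last theorem uses the entropy method for self-bounding functions (Boucheron et al., 2013). Its device of varying two parameters together follows Bobkov et al. (2001).

### 1.2 Contributions

Theorem 1 is a small-loss PAC-Bayes bound for every nonnegative, uniformly stable loss. It is never worse than the corresponding bound of London et al. (2016, Corollary 1).

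Theorem 2 is our main result. For a class of $2^d$ linear classifiers, noiseless labels and $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty\le1+\rho$, the minimax Hamming risk has order

$$\min\left\{1,\ \frac dm,\ \frac d{mn}+\rho\min\left\{\frac{d}{m\sqrt n},\sqrt{\frac d{mn}}\right\}\right\}.$$

Theorem 3 extends the lower bound to the generalization error at every level of training loss. It matches Theorem 1 up to universal constants when $1\le\rho\le\sqrt n$ and $\rho^2d\le mn$.

Theorem 4 shows that joint inference is compatible with the rate $\tilde O(1/(mn))$ when entropy approximately tensorizes. This bound has an extra factor of the graph's degree, and we show that the factor is necessary.

### 1.3 Organization

Section 2 fixes notation. Section 3 presents a martingale inequality and the genealogy. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats Markov networks, and Section 7 discusses the scope of the results. Deferred proofs are in the appendices.

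## 2. Preliminaries

We follow the setting of London et al. (2016).

### 2.1 Structured Prediction

An example is a sequence $\mathbf Z=(Z_i)_{i=1}^n\sim\mathbb D$, where $Z_i=(X_i,Y_i)$, the input $X_i$ lies in a Euclidean unit ball, and the label $Y_i$ lies in a finite set. The training set consists of $m$ independent examples. For a loss $L\ge0$, we write $\overline L(h)$ for the risk of a hypothesis $h$ and $\hat L(h)$ for its average training loss. An argument $\mathbb Q$ in place of $h$ denotes the average over $h\sim\mathbb Q$.

A *Markov network* on a graph $G$ with edge set $\mathcal E$ assigns a labeling $\mathbf u$, in one-hot encoding, the score

$$h(\mathbf x,\mathbf u)=\sum_i\mathbf w_s\cdot(x_i\otimes u_i)+\sum_{\{i,j\}\in\mathcal E}\mathbf w_p\cdot f_{ij}(\mathbf x,\mathbf u).$$

The edge features are $f_{ij}=\frac12(x_i;x_j)\otimes u_i\otimes u_j$, or $f_{ij}=u_i\otimes u_j$ in a model *without edge observations*. The weight vector is $\mathbf w=(\mathbf w_s;\mathbf w_p)$, and the prediction $h(\mathbf x)$ maximizes the score. With $D_{\rm H}$ the Hamming distance, the Hamming and ramp losses are

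$$L_{\rm H}(h,\mathbf z)\triangleq\tfrac1nD_{\rm H}(\mathbf y,h(\mathbf x)),$$

$$L_{\rm r}(h,\mathbf z)\triangleq\tfrac1n\Big(\max_{\mathbf u}\big[D_{\rm H}(\mathbf y,\mathbf u)+h(\mathbf x,\mathbf u)\big]-\max_{\mathbf u}h(\mathbf x,\mathbf u)\Big).$$

We have $L_{\rm H}\le L_{\rm r}$. A hypothesis is *pointwise* if its $i$th prediction depends only on $x_i$.

### 2.2 Stability and Dependence

A loss is *$(\beta/n)$-uniformly stable* if $|L(h,\mathbf z)-L(h,\mathbf z')|\le(\beta/n)D_{\rm H}(\mathbf z,\mathbf z')$ for all $h,\mathbf z,\mathbf z'$.

A *filtration* $\boldsymbol\pi=(\pi_i)_{i=1}^n$ is a sequence of permutations of $[n]$ with $\pi_i(1{:}i)=\pi_{i+1}(1{:}i)$. We number the variables so that $\pi_i(1{:}i)=(1,\dots,i)$. The remaining entries of each $\pi_i$ may be in any order. The *dependency matrix* $\mathbf\Gamma^{\boldsymbol\pi}$ is upper triangular, with unit diagonal and, for $j>i$, entries

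$$\gamma_{ij}\triangleq\sup_{\mathbf z,z,z'}\big\|\mathbb D(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{1:i}=(\mathbf z,z))-\mathbb D(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{1:i}=(\mathbf z,z'))\big\|_{\rm TV}.$$

Its norm $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty$ is the largest row sum, which equals 1 under independence.

We regard $\mathbb D$ as specified by the laws of $Z_i$ given every prefix, including prefixes of probability zero. In our constructions, a value outside a variable's alphabet is read as a fixed member of that alphabet. Our bounds on $\gamma_{ij}$ thus hold with the supremum over all prefixes.

We use the following coupling estimate.

**Lemma 1** (London et al., 2016, Appendix A.3). *If $L$ is $(\beta/n)$-uniformly stable then, given $\mathbf Z_{1:i-1}$, the variable $\mathbb E[L(h,\mathbf Z)\mid\mathbf Z_{1:i}]$ lies in an interval of length $\beta\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty/n$.*

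## 3. Statistical Tools

We first bound the fluctuations of a nonnegative function with small mean. We then construct a process whose fluctuations are that large.

### 3.1 A Moment-Generating Function Inequality for Small Means

**Proposition 1.** *Let $M_0,\dots,M_n$ be a nonnegative martingale with constant $M_0=\mu$. Suppose that, given the past, each increment lies in an interval of length $\sigma/\sqrt n$. Then $\operatorname{Var}(M_n)\le\sigma\mu$ and, for all $\tau\ge0$,*

$$\ln\mathbb E\,e^{\tau(\mu-M_n)}\le\tau^2\sigma\min\{\sigma/8,\ \mu\}.$$

The term $\sigma^2/8$ is the Azuma–Hoeffding bound. The improvement for small $\mu$ comes from tracking the third moment, a discrete analogue of conditioning Brownian motion to stay positive. The proof is in Appendix A.

### 3.2 A Weakly Dependent Genealogy

**Proposition 2.** *Fix $n\ge1$ and $\rho\ge0$. There are an integer $k$, with*

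$$\tfrac1{35}\min\{n,1+\rho\sqrt n\}\le k\le\min\{n,1+\rho\sqrt n\},$$

*and a random partition $\Pi$ of $[k]$, with $\mathbb E|\Pi|\le3/2$, for which the following holds. For every distribution $\nu$ on a finite set of types, there are finitely valued variables $(U_1,\dots,U_{n-k},T_1,\dots,T_k)$, defined jointly with $\Pi$, such that:*

*(a) given $\Pi$, the $T_j$ are equal within each block, and different blocks have independent types with law $\nu$;*

*(b) these $n$ variables satisfy $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty\le1+\rho$ for some filtration $\boldsymbol\pi$.*

We call the $U_i$ *records* and the $T_j$ *carriers*. Markov's inequality, applied to $|\Pi|-1$, gives $\Pr\{|\Pi|=1\}\ge1/2$.

To interpret the result, fix $\rho>0$ and let $\nu$ be uniform on $\{0,1\}$. The stable function $\frac1n\sum_jT_j$ has mean of order $n^{-1/2}$ and variance of order $n^{-1}$, which matches Proposition 1. It also vanishes with probability at least $1/4$. For independent variables with the same marginals, that probability would be $e^{-\Omega(\sqrt n)}$.

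**Proof.** Let $k^\star\triangleq\min\{n/2,\rho\sqrt n/17\}$. Any integer $k$ with $\max\{1,k^\star/2\}\le k\le\max\{1,k^\star\}$ satisfies the stated bounds.

If $k^\star\le1+\rho$, take $k=\max\{1,\lfloor k^\star\rfloor\}$. Make the records constant, draw $T_1\sim\nu$, and let the other carriers copy $T_1$. Every row sum is then at most $k\le1+\rho$.

Assume from now on that $k^\star>1+\rho$. Set $(a,b)=(\lceil3/\rho\rceil,1)$ if $\rho\le3$, and $(a,b)=(1,\lfloor\rho/3\rfloor)$ otherwise. Then

$$\min\{a,b\}=1,\qquad\rho/6\le b/a\le\rho/3,\qquad b\le k^\star.$$

Let $J\ge0$ be the largest integer with $k\triangleq b2^J\le k^\star$.

*The process.* Take a complete binary tree with leaves at height $0$ and root at height $J$. A node at height $g$ contains $2N_g$ successive generations, each of $N_g\triangleq a2^g$ individuals. Make the following choices independently.

- Each individual outside its node's oldest generation chooses a uniformly random parent in the next older generation of that node.
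- Each individual in the oldest generation of a non-root node chooses a uniformly random parent in the youngest generation of the node above.
- Each individual in the oldest generation of the root is a *founder*, and draws a type from $\nu$.
- Each leaf has $b$ carriers. Each carrier chooses a uniformly random parent in the youngest generation of its leaf.

Each individual has one record, which holds its choice of parent or, for a founder, its type. The carriers' choices are not recorded. Following parents from a carrier traces a *lineage* that ends at a founder. The value of the carrier is that founder's type. Let $\Pi$ group the carriers by founder. Property (a) is immediate.

The number of individuals is

$$\sum_{g=0}^J2^{J-g}\cdot2(a2^g)^2<4\Big(\frac{ka}b\Big)^2\le\frac{144k^2}{\rho^2}\le\frac n2.$$

Since $k\le n/2$, we can add constant records to obtain exactly $n$ variables.

*Few lineages survive.* Call an individual *active* if it lies on some carrier's lineage. For a node $v$ at height $g$, let $A_v$ and $A'_v$ count the active individuals in its youngest and oldest generations, respectively. Both counts are at least 1.

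Condition on the active individuals in the youngest generation. Two distinct lineages remain distinct throughout $v$ with probability $(1-1/N_g)^{2N_g-1}$. This is $0$ for $N_g=1$ and at most $e^{-3/2}<1/4$ otherwise. Fixing one lineage and counting those that fail to merge with it gives

$$\mathbb EA'_v-1\le\tfrac14(\mathbb EA_v-1).$$

At a leaf, $A_v=1$, because $\min\{a,b\}=1$. At a node with children $v_1,v_2$, we have $A_v\le A'_{v_1}+A'_{v_2}$. By induction, $\mathbb EA_v\le3$ and $\mathbb EA'_v\le3/2$ for every $v$. At the root, this says that $\mathbb E|\Pi|\le3/2$.

No generation of $v$ has more than $A_v$ active individuals. Parents are chosen uniformly, so all members of a generation are equally likely to be active. Hence

$$\Pr\{\text{a given individual at height }g\text{ is active}\}\le3/N_g.\tag{2}$$

*The dependency matrix.* Reveal the records by decreasing height, and from oldest to youngest within a node. Reveal the constant records next and the carriers last. The carriers are independent given the records. Their rows therefore sum to 1, as do the rows of constant records.

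Now let variable $i$ be the record of an individual in a node $v$ at height $g$. Choose $\pi_i$ to list the $b2^g$ carriers below $v$ immediately after position $i$. Fix any prefix and any two values of variable $i$. Couple the two continuations by using the same later records and the same carrier choices.

The continuations can differ only at carriers below $v$, and only if the individual is active. Whether it is active depends only on later records and on the carriers' choices, so Equation 2 holds under the conditioning. Thus $\gamma_{ij}\le3/N_g$ for $i<j\le i+b2^g$, and $\gamma_{ij}=0$ for larger $j$. The row sum is at most $1+3b/a\le1+\rho$. ∎

## 4. PAC-Bayes Bounds

**Theorem 1.** *Fix $m,n\ge1$, $\delta\in(0,1)$, a distribution $\mathbb D$, a filtration $\boldsymbol\pi$ and a prior $\mathbb P$. Let $L\ge0$ be $(\beta/n)$-uniformly stable, and define $\sigma$ and $\kappa$ by Equation 1. With probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies*

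$$\overline L(\mathbb Q)-\hat L(\mathbb Q)\le\min\Big\{\sigma\sqrt\kappa,\ \sqrt{8\sigma\kappa\,\hat L(\mathbb Q)}+8\sigma\kappa\Big\}.$$

Corollary 1 of London et al. (2016) gives $\sigma\sqrt{2\kappa}$. The second term above is of smaller order when both $\hat L(\mathbb Q)\ll\sigma$ and $\kappa\ll1$. To yield a gain, the training loss must therefore be small relative to $\sigma$, which is itself of order $n^{-1/2}$.

The proof squares the generalization error, as London et al. suggested. It suffices to square the positive part, normalized separately for each hypothesis. The following lemma is a standard PAC-Bayes argument in that form.

**Lemma 2.** *Suppose that $a(h)$ and $v(h)\ge0$ satisfy $\ln\mathbb E\,e^{\tau(a(h)-L(h,\mathbf Z))}\le\tau^2v(h)$ for all $h$ and all $\tau\ge0$. With probability at least $1-\delta$, every $\mathbb Q$ satisfies $a(\mathbb Q)-\hat L(\mathbb Q)\le\sqrt{8\kappa\,v(\mathbb Q)}$.*

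**Proof.** Let $\phi(h)\triangleq(a(h)-\hat L(h))_+$. If $v(h)=0$, then $\phi(h)=0$ almost surely, and we read $0/0$ as $0$. Otherwise, Chernoff's bound gives $\Pr\{\phi>t\}\le e^{-mt^2/(4v)}$. In either case,

$$\mathbb E\,e^{m\phi^2/(8v)}\le1+\int_1^\infty u^{-2}\,du=2.$$

By Markov's inequality, $\mathbb E_{h\sim\mathbb P}\,e^{m\phi^2/(8v)}\le2/\delta$ with probability at least $1-\delta$. On this event, the change of measure inequality $\mathbb E_{\mathbb Q}f\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^f$ gives $\mathbb E_{\mathbb Q}[\phi^2/v]\le8\kappa$ for every $\mathbb Q$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof (Theorem 1).** By Lemma 1, Proposition 1 applies to $M_i=\mathbb E[L(h,\mathbf Z)\mid\mathbf Z_{1:i}]$. We may therefore use Lemma 2 with $a(h)=\overline L(h)$ and $v(h)=\sigma\min\{\sigma/8,\overline L(h)\}$. This bounds the generalization error by both $\sigma\sqrt\kappa$ and $(8\sigma\kappa\overline L(\mathbb Q))^{1/2}$. To finish, note that for $x,y,c\ge0$,

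$$x\le y+\sqrt{cx}\quad\Longrightarrow\quad x\le y+\sqrt{cy}+c.\tag{3}$$

∎

## 5. Lower Bounds

Our lower bounds need only a simple hypothesis class. Let the labels be $\pm1$, and let

$$\mathcal X\triangleq\{t\mathbf e_0:\tfrac12\le t\le1\}\cup\{\mathbf e_1,\dots,\mathbf e_d\}\subset\mathbb R^{d+1}.$$

For $\mathbf s\in\{\pm1\}^d$, let $h_{\mathbf s}$ give label $y$ at input $x$ the score $y\,(\mathbf e_0+\frac12\sum_js_j\mathbf e_j)\cdot x$. Denote the class of these $2^d$ pointwise hypotheses by $\mathcal H_d$.

On any graph, $h_{\mathbf s}$ is a Markov network with zero edge weights and $\|\mathbf w\|_2^2=2+d/2$. The two scores at each input differ by at least 1. Hence $L_{\rm r}=L_{\rm H}$ on this class, and both losses are $(1/n)$-uniformly stable.

Given $\mathbf s$, we turn the process of Proposition 2, with types $\{0,\dots,d\}$, into labeled data. A carrier of type $j$ becomes $(\mathbf e_j,s_j)$, where $s_0\triangleq+1$. A record becomes $(t\mathbf e_0,+1)$, with a different $t$ for each of its values. This encoding is injective at each variable, so it preserves the dependency matrix. The hypothesis $h_{\mathbf s}$ has zero risk, and the law of the inputs does not depend on $\mathbf s$.

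### 5.1 Zero Training Loss

Let $\mathfrak D_\rho$ be the set of distributions on $(\mathcal X\times\{\pm1\})^n$ for which some member of $\mathcal H_d$ has zero risk and some filtration gives $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty\le1+\rho$. Define the minimax risk

$$R^\star\triangleq\inf_{\hat h}\ \sup_{\mathbb D\in\mathfrak D_\rho}\mathbb E\,\overline L_{\rm H}(\hat h).$$

The infimum is over all learning algorithms. They may be randomized, and may return any function of the entire test input. Let

$$\Psi(t)\triangleq\min\Big\{1,\ t,\ \frac tn+\frac\rho{\sqrt n}\min\{t,\sqrt t\}\Big\}.$$

**Theorem 2.** *For all integers $m,n,d\ge1$ and all $\rho\ge0$,*

$$\tfrac1{1680}\Psi(d/m)\le R^\star\le16\,\Psi(d/m).$$

*The upper bound is attained by any algorithm that returns a member of $\mathcal H_d$ with zero training loss.*

For $m\ge d$ and $\rho\le\sqrt n$, the minimax risk has order

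$$\frac d{mn}+\frac{\rho\,d}{m\sqrt n}.$$

In this regime, the rate for independent data survives exactly when $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty$ is restricted to $1+O(n^{-1/2})$. A bound such as $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty\le1.01$ already costs a factor of order $\sqrt n$.

For $m\le d$ and $\rho\ge1$, the minimax risk has order $\min\{1,\rho\sqrt{d/(mn)}\}$. Thus, with few examples, London et al.'s original bound is optimal even for noiseless data. This includes its linear dependence on $\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty$.

We prove the lower bound here. The upper bound must be sharper than Theorem 1 when $\rho$ is small, and is proved in Appendix B.

**Proof (Theorem 2, lower bound).** Set

$$q\triangleq\min\{n,\lceil d/m\rceil\},\qquad p\triangleq\min\Big\{1,\frac d{3mq}\Big\}.$$

Let $\nu$ put mass $1-p$ on type $0$ and mass $p/d$ on each other type. Form an example from $q$ independent copies of the process in Proposition 2, each of size $\lfloor n/q\rfloor\ge n/(2q)$. Fill any remaining positions with constant records.

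Reveal the copies in succession, and let each row list the rest of its own copy first. The row sums are unchanged, so the encoded distribution $\mathbb D_{\mathbf s}$ belongs to $\mathfrak D_\rho$. The fraction of variables that are carriers is

$$\omega\triangleq\frac{qk}n\ge\frac1{70}\min\Big\{1,\ \frac qn+\rho\sqrt{\frac qn}\Big\}.\tag{4}$$

Draw $\mathbf s$ uniformly. The partitions in the training set have at most $3mq/2$ blocks in expectation. A type $j\ge1$ therefore appears on some training carrier with probability at most $(3mq/2)(p/d)\le1/2$.

If type $j$ does not appear, then $s_j$ remains uniform given the training set and the entire test input. (A founder's record may name type $j$, but its label is always $+1$.) Any algorithm then mislabels a test carrier of type $j$ with probability $1/2$. Each test carrier has law $\nu$, independently of the training set. Averaging over $\mathbf s$, the expected risk is at least $\omega p/4$, so the same holds for some $\mathbb D_{\mathbf s}$.

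If $d\le m$, then $q=1$ and $p=d/(3m)$, and Equation 4 gives $\omega p/4\ge\Psi(d/m)/840$. If $d>m$, then $\min\{n,d/m\}\le q\le2d/m$. In this case $p\ge1/6$ and $\omega\ge\Psi(d/m)/70$, which gives the claim. ∎

### 5.2 Positive Training Loss

The remaining term in Theorem 1 is also necessary.

**Theorem 3.** *Fix $m,n,d\ge1$, $\ell\ge0$ and $n^{-1/2}\le\rho\le n^{1/2}$. Let $\sigma_0\triangleq\rho/\sqrt n$ and $\kappa_0\triangleq d/m$, and assume that $\sigma_0\sqrt{\kappa_0}\le1$. There are a distribution in $\mathfrak D_\rho$ and a data-dependent $\hat h\in\mathcal H_d$ such that $\hat L_{\rm H}(\hat h)\le\ell$ almost surely and*

$$\mathbb E\big[\overline L_{\rm H}(\hat h)-\hat L_{\rm H}(\hat h)\big]\ge\frac1{3600}\min\Big\{\sigma_0\sqrt{\kappa_0},\ \sqrt{\sigma_0\kappa_0\ell}+\sigma_0\kappa_0\Big\}.$$

For comparison, apply Theorem 1 with the uniform prior on $\mathcal H_d$ and a point-mass posterior, so that the KL divergence is $d\ln2$. When $\rho\ge1$, we have $\sigma\le2\sigma_0$. Integrating over $\delta$ then gives an upper bound equal to the right-hand side above, up to a universal constant. The proof of Theorem 3 is in Appendix B.

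## 6. Example Applications

We now turn to Markov networks with joint inference. Let $G$ have maximum degree $\Delta$, and let $|G|$ count its nodes and edges. Let $\mathcal M_B$ be the class of networks with $\|\mathbf w\|_2\le B$, where $B\ge1$. London et al. (2016, Lemmas 2 and 3) prove two facts about the ramp loss.

- It is $(\beta/n)$-uniformly stable on $\mathcal M_B$ with $\beta=(2\Delta+4)B+1$. Without edge observations, one may take $\beta=4B+1$.
- It is $(2|G|/n)$-Lipschitz in $\mathbf w$, in the Euclidean norm.

We use these values of $\beta$ throughout the section.

### 6.1 A Condition for the Fast Rate

For $f>0$, let $\operatorname{Ent}(f)\triangleq\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. Let $\operatorname{Ent}_j$ be the same functional under the law of $Z_j$ given all other variables. We say that *entropy tensorizes with constant $C\ge1$* if, for all bounded positive $f$,

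$$\operatorname{Ent}(f)\le C\sum_{j=1}^n\mathbb E\operatorname{Ent}_j(f).$$

Product distributions satisfy this with $C=1$. Caputo et al. (2015) give conditions under which weakly interacting random fields satisfy it with $C$ independent of $n$.

Write $L_{2\rm r}(h,\mathbf z)\triangleq L_{\rm r}(2h,\mathbf z)$ for the ramp loss with doubled weights. Doubling does not change the predictions, so $L_{\rm H}\le L_{2\rm r}$.

**Theorem 4.** *Suppose that entropy tensorizes under $\mathbb D$ with constant $C$, and let $V\triangleq8C\beta^2(\Delta+1)$. Fix $\delta\in(0,1)$ and a prior on $\mathcal M_B$. With probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies*

$$\overline L_{\rm H}(\mathbb Q)\le\overline L_{2\rm r}(\mathbb Q)\le\hat L_{\rm r}(\mathbb Q)+\sqrt{\frac{8V\kappa\,\hat L_{\rm r}(\mathbb Q)}n}+\frac{8V\kappa}n.$$

The idea is that, although inference is global, changing a variable affects the ramp loss only if it is near a label on which some maximizer disagrees with the truth. The number of such labels is controlled by the derivative of the loss with respect to the margin. The proof is in Appendix C.

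**Example 1.** Suppose that $\mathbf w\in\mathbb R^d$, and set $\kappa=(d\ln(3Bm|G|)+\ln(2/\delta))/m$. With probability at least $1-\delta$, every $h\in\mathcal M_B$ satisfies

$$\overline L_{\rm H}(h)\le\ell_h+\sqrt{8\epsilon\kappa\ell_h}+8\epsilon\kappa+\frac4{mn},\qquad\ell_h\triangleq\hat L_{\rm r}(h)+\frac2{mn}.$$

One may take $\epsilon=\beta\|\mathbf\Gamma^{\boldsymbol\pi}\|_\infty/\sqrt n$ for any distribution, or $\epsilon=V/n$ when entropy tensorizes.

To see this, take the uniform prior on a $1/(m|G|)$-net of the weight ball with at most $(3Bm|G|)^d$ points. Moving to the nearest point changes $L_{\rm r}$ by at most $2/(mn)$ and $L_{2\rm r}$ by at most $4/(mn)$. Now apply Theorem 1 or Theorem 4 to that point.

### 6.2 The Role of the Degree

Without edge observations, the degree does not appear in $\beta$. It does appear in $V$. The next example shows that this factor cannot be removed, even for independent variables.

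**Example 2.** There are a universal constant $c_0>0$ and a fixed weight vector, without edge observations, with the following property. For every $k\ge2$ and $n\ge k^2+k$, there are a graph with $\Delta=2k-1$ and a product distribution such that

$$\Pr\{L_{\rm r}(h,\mathbf Z)=0\}\ge c_0\qquad\text{and}\qquad\overline L_{\rm H}(h)\ge c_0k/n.$$

Thus, for one example, $\delta<c_0$ and degrees up to order $\sqrt n$, a guarantee at zero loss cannot be smaller than order $\Delta/n$. The proof is in Appendix C.

## 7. Discussion

For uniformly stable losses, the small-loss improvement conjectured by London et al. (2016) exists, and Theorems 1 to 3 identify its worst-case size. At zero loss it gains a factor of order $\sqrt\kappa$ once the number of examples exceeds the complexity of the hypothesis. Before that point, it gains only a constant.

The obstruction lies in the dependence assumption. Theorem 2 uses no joint inference, while Theorem 4 obtains the fast rate with exact joint inference. A bounded dependency matrix ensures that error counts fluctuate by $O(\sqrt n)$, as they do under independence. It does not prevent a burst of order $\sqrt n$ errors from occurring as one event.

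Our hard distributions use a different ordering in different rows of the dependency matrix. We make no claim of a lower bound for a single fixed ordering, for stationary data, or for data generated by a Markov random field of bounded degree. We have also not studied the optimal dependence on the bad sets that arise under local stability.

## Appendix A. Proofs from Section 3

### A.1 Proof of Proposition 1

Let $c\triangleq\sigma/\sqrt n$. Condition on the past at step $i$, and write $M$ for $M_{i-1}$. The increment has mean zero and lies in an interval $[-a,b]$ with $a,b\ge0$ and $a+b\le c$. By nonnegativity, we may assume that $a\le M$.

The function $x^3$ is convex on $[0,\infty)$. Its conditional expectation is therefore largest when the increment is supported on $\{-a,b\}$, which gives

$$\mathbb E[M_i^3\mid\text{past}]\le M^3+3Mab+ab(b-a).$$

If $b\ge a$, the last two terms sum to at most $M(2ab+b^2)\le Mc^2$. If $b<a$, they sum to at most $3Mab\le Mc^2$. Taking expectations and summing over $i$ yields $\mathbb EM_n^3\le\mu^3+\sigma^2\mu$. By Cauchy–Schwarz,

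$$\mathbb EM_n^2\le\sqrt{\mu\,\mathbb EM_n^3}\le\mu\sqrt{\mu^2+\sigma^2}\le\mu^2+\sigma\mu.$$

This proves the variance bound.

Hoeffding's lemma, applied to each increment, gives $\ln\mathbb E\,e^{\tau(\mu-M_n)}\le\tau^2\sigma^2/8$. This suffices when $\mu\ge\sigma/8$. Otherwise, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ to obtain

$$\ln\mathbb E\,e^{-\tau M_n}\le-\tau\mu+\tfrac12\tau^2\mu(\mu+\sigma)\le-\tau\mu+\tau^2\sigma\mu.$$

∎

## Appendix B. Proofs from Section 5

### B.1 Proof of the Upper Bound in Theorem 2

The argument applies to any class of at most $2^d$ pointwise hypotheses. Fix $h$, and let $I_i$ indicate an error at variable $i$, so that $I_i$ is a function of $Z_i$. Define

$$p_i\triangleq\mathbb E[I_i\mid\mathbf Z_{1:i-1}],\qquad W\triangleq\sum_iI_i,\qquad W'\triangleq\sum_ip_i.$$

Both sums have mean $\mu\triangleq n\overline L_{\rm H}(h)$.

Since $(1-p)e^p\le1$, successive conditioning gives $\mathbb E[\mathbb 1\{W=0\}e^{W'}]=\mathbb E\prod_i(1-I_i)e^{p_i}\le1$. By Cauchy–Schwarz, for $0\le\tau\le1$,

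$$\Pr\{W=0\}^2\le\mathbb E\,e^{-W'}\le\mathbb E\,e^{-\tau W'}.$$

The $i$th increment of the martingale $\mathbb E[W'\mid\mathbf Z_{1:i}]$ is

$$\sum_{j>i}\big(\mathbb E[I_j\mid\mathbf Z_{1:i}]-\mathbb E[I_j\mid\mathbf Z_{1:i-1}]\big).$$

Changing $Z_i$ changes the conditional mean of $I_{\pi_i(j)}$ by at most $\gamma_{ij}$. The increment therefore lies in an interval of length $\sum_{j>i}\gamma_{ij}\le\rho$. With $r\triangleq\rho\sqrt n$, Proposition 1 gives

$$2\ln\Pr\{W=0\}\le-\tau\mu+\tau^2r\min\{r/8,\mu\}.\tag{5}$$

Let $t\triangleq(d\ln2+\ln(1/\delta))/m$. A hypothesis with $\Pr\{W=0\}<e^{-t}$ fits all $m$ examples with probability less than $\delta2^{-d}$. So, with probability at least $1-\delta$, every hypothesis with zero training loss has $\Pr\{W=0\}\ge e^{-t}$. For such a hypothesis we obtain three bounds.

- Taking $\tau=1/(1+2r)$ in Equation 5 gives $\mu\le4(1+2r)t$.
- Taking $\tau=1/(1+r/(4\sqrt t))$ gives $\mu\le2t+r\sqrt t$.
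- The inequality $\Pr\{W=0\}\le1-\mu/n\le e^{-\mu/n}$ gives $\mu\le nt$.

Together with $\mu\le n$, these imply $\overline L_{\rm H}(h)\le8\Psi(t)$. The function $\Psi$ is nondecreasing, and $\Psi(cx)\le c\Psi(x)$ for $c\ge1$. Hence the risk is at most $8(1+\ln(1/\delta))\Psi(d/m)$ with probability at least $1-\delta$. Integrating over $\delta\in(0,1)$ gives $16\Psi(d/m)$. ∎

### B.2 Proof of Theorem 3

Suppose first that $\kappa_0\ge1$ or $\ell\le\sigma_0\kappa_0$. The minimum in the statement is then at most $2\sigma_0\min\{\kappa_0,\sqrt{\kappa_0}\}$. Since $\sigma_0\le1$ and $\sigma_0\sqrt{\kappa_0}\le1$, this is at most $2\Psi(\kappa_0)$. The claim follows by applying the lower bound construction of Theorem 2 to an algorithm with zero training loss.

Now suppose that $\kappa_0<1$ and $\ell>\sigma_0\kappa_0$. Use one copy of the genealogy per example, with every label equal to $+1$. The fraction of carriers, $\omega=k/n$, lies in $[\sigma_0/35,2\sigma_0]$. Let $p\triangleq\frac12\min\{1,\ell/\sigma_0\}$, and give each type $j\ge1$ probability $\theta\triangleq p/d$. Then $\theta\le1/2$ and $m\theta\ge1/2$.

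Let $A$ range over the blocks of all $m$ training partitions. Set $c_A\triangleq|A|/k$, so that $c_A\le1$ and $\sum_Ac_A=m$. Define

$$\xi_j\triangleq\sum_Ac_A\big(\mathbb 1\{A\text{ has type }j\}-\theta\big).$$

Carriers of type $j$ form a fraction $\omega\theta+\omega\xi_j/m$ of the training variables, and their expected fraction is $\omega\theta$. Let $\hat h$ have $s_j=-1$ exactly when $\xi_j<0$. Then $\hat L_{\rm H}(\hat h)\le\omega p\le\ell$, and

$$\overline L_{\rm H}(\hat h)-\hat L_{\rm H}(\hat h)=\frac\omega m\sum_{j=1}^d(-\xi_j)_+.$$

Given the partitions, the summands of $\xi_j$ are independent and centered. Each partition has a single block with probability at least $1/2$, so $\mathbb E\sum_Ac_A^2\ge m/2$. Therefore

$$\mathbb E\xi_j^2\ge m\theta/4,\qquad\mathbb E\xi_j^4\le3(m\theta)^2+m\theta\le5(m\theta)^2.$$

Hölder's inequality gives $\mathbb E|\xi_j|\ge(\mathbb E\xi_j^2)^{3/2}/(\mathbb E\xi_j^4)^{1/2}\ge\sqrt{m\theta}/18$. Since $\mathbb E(-\xi_j)_+=\mathbb E|\xi_j|/2$, the expected generalization error is at least

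$$\frac{\omega\sqrt{p\kappa_0}}{36}\ge\frac1{1800}\min\big\{\sigma_0\sqrt{\kappa_0},\sqrt{\sigma_0\kappa_0\ell}\big\}.$$

In the present case $\sigma_0\kappa_0\le\sqrt{\sigma_0\kappa_0\ell}$, so the claim follows. ∎

## Appendix C. Proofs from Section 6

### C.1 Proof of Theorem 4

Fix $h\in\mathcal M_B$. For $\lambda\in[0,1]$, define

$$H_\lambda(\mathbf z)\triangleq\max_{\mathbf u}\big[\lambda D_{\rm H}(\mathbf y,\mathbf u)+h(\mathbf x,\mathbf u)-h(\mathbf x,\mathbf y)\big],\qquad F_\lambda\triangleq H_\lambda-H_0.$$

Let $S_\lambda(\mathbf z)$ be the set on which a maximizer, chosen by a fixed rule, differs from $\mathbf y$. Let $S_\lambda^+(\mathbf z)$ be this set together with its neighbors in $G$. We use four properties.

1. For $\lambda>0$, we have $F_\lambda=\lambda nL_{\rm r}(h/\lambda,\cdot)$. Thus $F_1=nL_{\rm r}$ and $2F_{1/2}=nL_{2\rm r}$. By stability of the ramp loss on $\mathcal M_{B/\lambda}$, changing one variable changes $F_\lambda$ by at most $\beta$.

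2. The function $\lambda\mapsto F_\lambda$ is convex and piecewise linear, with $F_0=0$ and derivative $|S_\lambda|$ away from its breakpoints. In particular, $F_\lambda/\lambda$ is nondecreasing.

3. For $\lambda>0$, we have $|S_0|\le|S_\lambda|$. This follows by adding the optimality inequalities of the two maximizers.

4. If $\mathbf z$ and $\mathbf z'$ differ only at $j$, and $F_\lambda(\mathbf z)>F_\lambda(\mathbf z')$, then $j\in S_\lambda^+(\mathbf z)\cup S_0^+(\mathbf z')$.

To verify the last property, suppose that $j\notin S_\lambda^+(\mathbf z)$. Use the maximizer for $\mathbf z$ on $S_\lambda(\mathbf z)$, and use $\mathbf y'$ elsewhere. The objective of this labeling at $\mathbf z'$ involves only nodes and edges that meet $S_\lambda(\mathbf z)$, so it equals $H_\lambda(\mathbf z)$. Hence $H_\lambda(\mathbf z')\ge H_\lambda(\mathbf z)$. In the same way, $j\notin S_0^+(\mathbf z')$ implies $H_0(\mathbf z)\ge H_0(\mathbf z')$. Together these give $F_\lambda(\mathbf z')\ge F_\lambda(\mathbf z)$.

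*An entropy bound.* Fix $\lambda\in(0,1]$ and $0<s\le1/\beta$. Let $\mathbf Z'$ be obtained by resampling $Z_j$ given the other variables, so that $(\mathbf Z,\mathbf Z')$ is exchangeable. Write $F=F_\lambda(\mathbf Z)$ and $f=e^{-sF}$, and use primes for their values at $\mathbf Z'$. By Jensen's inequality, exchangeability and property 1,

$$\mathbb E\operatorname{Ent}_j(f)\le\tfrac12\mathbb E\big[(f-f')(\ln f-\ln f')\big]\le s^2\beta^2\,\mathbb E\big[\mathbb 1\{F>F'\}f'\big].$$

Split the indicator using property 4. On the event $j\in S_\lambda^+(\mathbf Z)$, use $f'\le e^{s\beta}f\le3f$. On the event $j\in S_0^+(\mathbf Z')$, exchange $\mathbf Z$ and $\mathbf Z'$. Summing over $j$, and using tensorization and property 3, we obtain

$$\operatorname{Ent}(f)\le4Cs^2\beta^2(\Delta+1)\,\mathbb E\big[|S_\lambda|f\big]=\tfrac12Vs^2\,\mathbb E\big[|S_\lambda|f\big].\tag{6}$$

*Varying the margin.* Fix $0<\tau\le1/V$, and note that $1/V\le1/\beta$. For $0<s\le\tau$, let

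$$\lambda(s)\triangleq1-\tfrac12V(\tau-s)\in[\tfrac12,1],\qquad\psi(s)\triangleq-\frac1s\ln\mathbb E\,e^{-sF_{\lambda(s)}}.$$

The function $\psi$ is locally Lipschitz. By property 2, Fubini's theorem and Equation 6, for almost every $s$,

$$\psi'(s)=-\frac{\operatorname{Ent}(f)}{s^2\,\mathbb Ef}+\frac V2\cdot\frac{\mathbb E[|S_{\lambda(s)}|f]}{\mathbb Ef}\ge0,$$

where $f=e^{-sF_{\lambda(s)}}$. Consequently,

$$\psi(\tau)\ge\psi(0^+)=\mathbb EF_{1-V\tau/2}\ge(1-V\tau)\,n\overline L_{2\rm r}(h).$$

The last step uses the monotonicity of $F_\lambda/\lambda$. The resulting inequality also holds for $\tau>1/V$ in the form

$$-\frac1\tau\ln\mathbb E\,e^{-\tau F_1}\ge(1-V\tau)\,n\overline L_{2\rm r}(h),$$

because the left side is nonnegative. Replacing $\tau$ by $\tau/n$ shows that Lemma 2 applies to $L_{\rm r}$, with $a(h)=\overline L_{2\rm r}(h)$ and $v(h)=V\overline L_{2\rm r}(h)/n$. Equation 3 completes the proof. ∎

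### C.2 Proof of Example 2

Take a clique of $k$ *hubs*, and attach $k$ private *leaves* to each hub. Any remaining nodes are isolated leaves. The label set is $\{0,1,+,-\}$. Every hub has true label $0$, and the leaves have independent uniform labels in $\{+,-\}$. The input at a node is one of three basis vectors, and identifies its true label.

Call labels $0$ and $1$ *legal* at a hub, and call only the true label legal at a leaf. Node scores are $0$ for legal labels and $-8$ otherwise. Edge scores are symmetric, with the following values:

- $-4$ for the pair $(0,1)$;
- $+1$ for $(1,+)$ and $-1$ for $(1,-)$;
- $-5$ when both labels lie in $\{+,-\}$;
- $0$ for all other pairs.

These weights do not depend on $k$ or $n$.

Fix $\lambda\in[0,1]$, and consider a maximizer of $\lambda D_{\rm H}(\mathbf y,\mathbf u)+h(\mathbf x,\mathbf u)$. Correcting an illegal leaf gains at least $8-6-1>0$, so all leaves are legal. Changing an illegal hub to $0$ then gains at least $8+5k-5(k-1)-1>0$, so all hubs are legal.

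Let $R_i$ be the sum of the signs at the leaves of hub $i$. If $T$ is the set of hubs labeled $1$, the objective equals

$$\sum_{i\in T}(\lambda+R_i)-4|T|(k-|T|).$$

Suppose that $t\triangleq\min\{|T|,k-|T|\}>0$. The penalty is at least $2tk$, whereas $|\lambda+R_i|\le k+1<2k$. Making $T$ empty or full, whichever changes $t$ hubs, strictly increases the objective. The maximum is therefore $\max\{0,\lambda k+R\}$, where $R\triangleq\sum_iR_i$.

It follows that the ramp loss is zero when $R\le-k$, and that all hubs are mislabeled when $R\ge k$. The variable $R$ is a sum of $k^2$ independent signs, so these events have equal probability. This probability is positive for every $k$, and has a positive limit by the central limit theorem. Let $c_0$ be its infimum over $k\ge2$. ∎
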